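# INEXACT PROXIMAL POINT AND SPLITTING ALGORITHMS WITH A FIXED INNER REDUCTION FACTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu proposed an inexact proximal point algorithm (PPA) for convex minimization whose inner loop reduces the error of each subproblem only by a fixed factor. For monotone operators, such a scheme can diverge however small the factor is. We show that this is cured by starting each inner loop at the linear extrapolation of the last two iterates. If the inner loop multiplies the distance to the subproblem solution by at most $q<1/3$, then the iterates converge for *every* maximal monotone operator on $\mathbb R^n$ that has a zero. No tolerance sequence, corrective step or regularity assumption is needed, and the constant $1/3$ is sharp. In Hilbert space the iterates converge linearly under the usual growth condition and can be unbounded without it, while an anchored variant has residual $O(1/k)$ whenever a zero exists.

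The same principle holds for Douglas–Rachford splitting and ADMM on solvable finite-dimensional problems, with $q<1/41$. We also prove that the method of multipliers for linearly constrained convex programs with a Lagrange multiplier converges under Zhu's criterion on objective values with any factor below $1/9$. This constant is sharp too.

**Keywords.** Monotone operator, proximal point algorithm, warm start, Douglas–Rachford splitting, method of multipliers.

## 1. Introduction.

Consider the problem

$$(\mathcal P)\qquad \text{find } x\in H \text{ such that } 0\in T(x),$$

where $T$ is a maximal monotone operator on a real Hilbert space $H$ with norm $|\cdot|$. We assume throughout that the solution set $\bar X$ is nonempty. For fixed $c>0$, let $J=(I+cT)^{-1}$. The PPA is the iteration $x^{k+1}=J(x^k)$. Each evaluation of $J$ is a strongly monotone subproblem, which an inner loop solves approximately. Rockafellar [16] proved weak convergence under the requirement

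$$\sum_k|x^{k+1}-J(x^k)|<\infty. \tag{1.1}$$

The classical linear rates [12, 16] use relative errors that tend to zero, together with the *growth condition* that for some $\alpha,\delta>0$,

$$\operatorname{dist}(x,\bar X)\le\alpha|w|\quad\text{whenever } w\in T(x),\ |w|\le\delta. \tag{1.2}$$

Zhu [21] sought a PPA that spends a fixed number of inner iterations on each subproblem. His algorithm, for convex minimization, stops the inner loop once the residue (objective value minus optimal value) of the subproblem has dropped by a fixed factor. With a safeguarding descent step and a bounded solution set he obtained convergence, and under (1.2) a linear rate for the values. The argument needs an objective function. Accordingly, it covers the saddle point problems of extended linear-quadratic programming only in the hemiquadratic case.

The restriction is not an artifact of the proof. For a general operator, the analogue of Zhu's criterion is

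$$|x^{k+1}-J(x^k)|\le q\,|x^k-J(x^k)|. \tag{1.3}$$

Take $H=\mathbb R^2=\mathbb C$, $c=1$ and $T(x)=iqx$. Then (1.2) holds, and $x^{k+1}=(1+q^2)J(x^k)$ satisfies (1.3), but $|x^{k+1}|=(1+q^2)^{1/2}|x^k|$.

Failures of this kind were pointed out by Solodov and Svaiter [18]. Their hybrid methods [18, 19] do admit a fixed relative tolerance. These methods add a projection or extragradient step, for which the inner loop must supply a point in the graph of $T$ or of an enlargement. Related methods exist for augmented Lagrangians [6] and splitting [7]. Other approaches compute inner iteration counts from a tolerance sequence [9], analyze particular inner algorithms under extra assumptions [11], or regularize the problem and obtain approximate solutions [8].

In this paper we leave the outer iteration unchanged and alter only the point where the inner loop starts.

**Extrapolated Inexact PPA (basic form).** Start the $k$-th inner loop at $2x^k-x^{k-1}$, and accept any $x^{k+1}$ with

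$$|x^{k+1}-J(x^k)|\le q\,|2x^k-x^{k-1}-J(x^k)|. \tag{1.4}$$

Suppose the iterates of the inner algorithm converge linearly, with constants independent of the base point and the starting point. Then (1.4) holds after a fixed number of steps and never has to be tested.

Our main result is that *in $\mathbb R^n$, criterion (1.4) with any $q<1/3$ implies Rockafellar's condition (1.1)*. The implication fails for $q=1/3$, and in infinite dimensions it fails for every $q>0$. To our knowledge, this is the first convergence theorem for the uncorrected PPA that covers all solvable monotone problems in $\mathbb R^n$ with an arbitrary inner algorithm and a fixed, problem-independent reduction factor.

Several ingredients have precedents. Extrapolated warm starts are used for minimization in Catalyst [10]. The error recursion in Lemma 1 is of the type used in error feedback for gradient methods [14]. Inner factors below $1/3$ appear in the analysis of inexact Uzawa methods for linear systems [1, 3]. The principal new step is Theorem 3, which passes from square-summable to summable errors without an objective function or a growth condition. Its proof shows that the residuals in widely separated slow phases of the iteration are nearly orthogonal, so that the dimension limits the number of such phases.

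In Section 2, we formulate the algorithm with a relaxation parameter and prove its convergence. Section 3 gives rates that do not depend on the dimension, and Section 4 shows that the hypotheses are sharp. We treat splitting methods in Section 5 and general extended linear-quadratic problems in Section 6. In Section 7, we determine the exact threshold for Zhu's own criterion in the method of multipliers.

## 2. Extrapolated Inexact Proximal Point Algorithm.

In this section, we isolate a condition on the errors that the algorithm satisfies, and show that it forces convergence in $\mathbb R^n$.

**Extrapolated Inexact PPA.** Choose $c>0$, $\tau\in(0,2)$, $q\in(0,1)$ and $x^0,w^0\in H$. For $k=0,1,2,\dots$:

*Step 1.* Run the inner loop from $w^k$ to get $y^k$ with

$$|y^k-J(x^k)|\le q\,|w^k-J(x^k)|. \tag{2.1}$$

*Step 2.* Set $x^{k+1}=x^k+\tau(y^k-x^k)$.

*Step 3.* Set $w^{k+1}=x^{k+1}+(y^k-x^k)$.

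For $\tau=1$ this is (1.4). Define

$$q_\tau=\frac{2-\tau}{2+\tau},\qquad D=\operatorname{dist}(x^0,\bar X)+|w^0-x^0|.$$

We will require $q<q_\tau$. Note that $q_1=1/3$, and that every $q<1$ is admissible when $\tau$ is small enough.

With Section 5 in mind, we work more generally. Let $S:H\to H$ have a nonempty fixed point set $\bar X$, and put $R=I-S$. Suppose $S$ is *averaged with constant* $\gamma>0$, meaning that

$$|Sx-Sy|^2\le|x-y|^2-\gamma|Rx-Ry|^2\quad\forall x,y. \tag{2.2}$$

Equivalently, $2\langle Rx-Ry,x-y\rangle\ge(1+\gamma)|Rx-Ry|^2$. In particular, $R$ is monotone. Consider a sequence

$$x^{k+1}=Sx^k+e^k,\qquad\text{and put}\quad r^k=Rx^k,\quad d_k=|r^{k+1}-r^k|. \tag{2.3}$$

The algorithm above has this form with $R=\tau(I-J)$, $\gamma=2/\tau-1$ and $e^k=\tau(y^k-J(x^k))$.

Since $x^{k+1}-x^k=e^k-r^k$, applying (2.2) to consecutive iterates gives

$$|r^{k+1}|^2\le|r^k|^2-\gamma d_k^2+2d_k|e^k|. \tag{2.4}$$

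For $\bar x\in\bar X$ and $m\le l$, we also have

$$\Big(|x^l-\bar x|^2+\gamma\sum_{k=m}^{l-1}|r^k|^2\Big)^{1/2}\le|x^m-\bar x|+\sum_{k=m}^{l-1}|e^k|. \tag{2.5}$$

Indeed, by (2.2) and the triangle inequality, the left side increases by at most $|e^l|$ when $l$ is replaced by $l+1$.

We say that (2.3) satisfies the *tail condition* if there are numbers $\sigma_k\ge|e^k|$ and a constant $B$ such that

$$\sum_{k\ge m}\sigma_k^2\le B\big(|r^m|^2+\sigma_m^2\big)\quad\forall m\ge0. \tag{2.6}$$

The constant $B$ need not be small.

**Lemma 1** (errors of the extrapolated PPA). *Let $0<q<q_\tau$ and $\gamma=2/\tau-1$. There is $\mu=\mu(q,\tau)>0$ such that all nonnegative $s,s',d$ with $s'\le q(s+d)$ satisfy*

$$\frac{s'^2-s^2}{q}-\gamma d^2+2ds\le-\mu(s^2+d^2). \tag{2.7}$$

*The extrapolated inexact PPA satisfies (2.6) with $\sigma_k=|e^k|$ and $B=1/(\mu q)$.*

**Proof.** Put $\nu=q/(1-q)$. The assumption $q<q_\tau$ says that $\nu<\gamma/2$. By convexity of the square, $s'^2\le qs^2+(1-q)\nu^2d^2$, so $(s'^2-s^2)/q\le\nu d^2-s^2/\nu$. Since $2ds\le\gamma d^2/2+2s^2/\gamma$, we get (2.7) with

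$$\mu=\min\{\gamma/2-\nu,\ 1/\nu-2/\gamma\}.$$

Step 3 gives $\tau(w^{k+1}-J(x^{k+1}))=r^{k+1}-r^k+e^k$. Hence (2.1) yields

$$|e^{k+1}|\le q(|e^k|+d_k). \tag{2.8}$$

By (2.4) and (2.7), the quantity $|r^k|^2+|e^k|^2/q$ decreases by at least $\mu|e^k|^2$ at step $k$. Summing over $k\ge m$ gives (2.6). $\square$

Now let (2.3) be any sequence satisfying (2.6). The letter $C$ will denote positive constants that depend only on $\gamma$ and $B$. Define

$$V_k=|r^k|^2+(1+2/\gamma)\sum_{l\ge k}\sigma_l^2,\qquad\Delta_k=V_k-V_{k+1}.$$

By (2.4), $\Delta_k\ge\gamma d_k^2/2+\sigma_k^2$. Together with (2.6), this gives a constant $K=K(\gamma,B)\ge1$ such that

$$(\sigma_k+d_k)^2\le K\Delta_k,\qquad |r^k|^2\le V_k\le K(|r^k|^2+\Delta_k). \tag{2.9}$$

If $V_k=0$, the sequence stays at a point of $\bar X$ from then on, and $\sigma_l=0$ for $l\ge k$. So we may assume $V_0>0$.

Fix $\theta=\theta(\gamma,B)\in(0,1)$ with $\theta^2\ge1/2$ and $1-\theta^2\le\gamma/(8K^2)$. The indices with $V_k>0$ split into consecutive, possibly empty, *stages*

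$$I_j=\{k\mid\theta v_j<\sqrt{V_k}\le v_j\},\qquad v_j=\theta^j\sqrt{V_0},\qquad j=0,1,\dots.$$

Let $L_j$ be the number of indices in $I_j$, and put $a_j=v_j\sqrt{L_j}$.

**Lemma 2** (length of a stage). *Under (2.2) and (2.6), every stage is finite, and hence $V_k\to0$. If $m$ is the first index of $I_j$, then*

$$a_j\le C\big(\operatorname{dist}(x^m,\bar X)+v_j\big). \tag{2.10}$$

**Proof.** Let the sums below run over the first $L$ indices of $I_j$, and put $a=v_j\sqrt L$ and $\kappa=(\gamma/2K)^{1/2}$. By (2.9),

$$\sum|r^k|^2\ge\frac{a^2}{2K}-v_j^2. \tag{2.11}$$

The numbers $\Delta_k$ for the first $L-1$ indices add up to at most $(1-\theta^2)v_j^2$, and the last one is at most $v_j^2$. By Cauchy–Schwarz,

$$\sum\sigma_k\le\sqrt{K(1-\theta^2)}\,a+\sqrt K\,v_j\le\tfrac12\kappa a+\sqrt K\,v_j.$$

Combining these estimates with (2.5), we obtain

$$\kappa a\le\operatorname{dist}(x^m,\bar X)+\tfrac12\kappa a+(\sqrt K+\sqrt\gamma)v_j.$$

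This bounds $L$ and proves (2.10). $\square$

**Theorem 3** (convergence under the tail condition). *Let $H=\mathbb R^n$, let $S$ be averaged and have a fixed point, and let (2.3) satisfy (2.6). Then $\{x^k\}$ converges to a fixed point of $S$. With $D'=\operatorname{dist}(x^0,\bar X)+\sigma_0$,*

$$\sum_k\sigma_k\le\exp(Cn)\,D',\qquad|r^k|\le\frac{\exp(Cn)\,D'}{\sqrt{k+1}}. \tag{2.12}$$

**Proof.** Let $\bar x$ be the point of $\bar X$ nearest to $x^0$, and define

$$D_j=|x^0-\bar x|+\sqrt{V_0}+\sum_{i<j}\sum_{k\in I_i}\sigma_k,\qquad\rho_j=\frac{a_j}{D_j}.$$

Then $D_j$ is nondecreasing, $D_0\le CD'$, and $v_j\le\theta^jD_j$.

Let $m_j$ be the first index of a nonempty stage $I_j$. By (2.5), $|x^{m_j}-\bar x|\le D_j$, so Lemma 2 gives $\rho_j\le C$. On the enlarged stage $I_j^+=\{m_j,\dots,m_j+2L_j\}$, Cauchy–Schwarz, (2.9) and (2.5) give

$$\sum_{l\in I_j^+}(\sigma_l+d_l)\le Ca_j,\qquad |x^l-\bar x|\le CD_j\ \text{ and }\ |r^l|\le v_j\quad(l\in I_j^+). \tag{2.13}$$

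In particular, $D_{j+1}\le(1+C\rho_j)D_j$. Our aim is to prove

$$\sum_j\rho_j\le Cn. \tag{2.14}$$

Fix $t\in(0,1]$ and indices $i<j$ with $\rho_i,\rho_j\ge t$. Introduce the number and the seminorm

$$\omega=t^{-3}(\theta^i+\theta^{j-i}),\qquad\|u\|_i=\frac1{L_iv_i}\sum_{k\in I_i}|\langle r^k,u\rangle|.$$

Note that $\|u\|_i\le|u|$.

First, we claim that

$$\|x^l-x^{l'}\|_i\le C\omega a_j\quad\forall\, l,l'\in I_j^+. \tag{2.15}$$

Since $r^k=x^k-x^{k+1}+e^k$, we have $|\sum_{k\in I_i}r^k|\le CD_i$ by (2.13). For $k\in I_i$, we also have

$$\begin{aligned}2\langle r^k,x^k-\bar x\rangle&=|x^k-\bar x|^2-|x^{k+1}-e^k-\bar x|^2+|r^k|^2\\&\le|x^k-\bar x|^2-|x^{k+1}-\bar x|^2+CD_i\sigma_k+v_i^2.\end{aligned}$$

Summing gives $\sum_{k\in I_i}\langle r^k,x^k-\bar x\rangle\le CD_i^2$. Hence, for $l\in I_j^+$,

$$\sum_{k\in I_i}\langle r^k,x^k-x^l\rangle\le CD_iD_j.$$

By monotonicity of $R$, each term of this sum is at least $\langle r^l,x^k-x^l\rangle\ge-Cv_jD_j$. An upper bound on the sum and a lower bound on the terms together bound the sum of the absolute values:

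$$\frac1{L_iv_i}\sum_{k\in I_i}|\langle r^k,x^k-x^l\rangle|\le CD_j\Big(\frac{D_i}{L_iv_i}+\theta^{j-i}\Big).$$

Now $D_i/(L_iv_i)=v_i/(\rho_i^2D_i)\le\theta^i/t^2$ and $D_j\le a_j/t$. So the right side is at most $C\omega a_j$. Using this for both $l$ and $l'$ proves (2.15).

Second, we claim that the positive semidefinite matrices

$$M_j=a_j^{-2}\sum_{l\in I_j}r^l(r^l)^{\mathsf T}$$

satisfy

$$\operatorname{tr}(M_iM_j)\le\min\{1,\ C\sqrt\omega\}. \tag{2.16}$$

Since $|\langle r^k,r^l\rangle|\le v_iv_j$ for $k\in I_i$ and $l\in I_j$,

$$\operatorname{tr}(M_iM_j)\le\frac1{L_jv_j}\sum_{l\in I_j}\|r^l\|_i\le1.$$

We may therefore assume $\omega<1$. For $l\in I_j$ and an integer $h\in[1,L_j]$, the identity $x^l-x^{l+h}=\sum_{k=l}^{l+h-1}(r^k-e^k)$ implies

$$\Big|r^l-\frac{x^l-x^{l+h}}h\Big|\le\sum_{k=l}^{l+h-1}(\sigma_k+d_k).$$

Sum over $l\in I_j$, noting that each $k$ occurs at most $h$ times. By (2.13) and (2.15),

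$$\frac1{L_jv_j}\sum_{l\in I_j}\|r^l\|_i\le C\Big(\frac{\omega\sqrt{L_j}}h+\frac h{\sqrt{L_j}}\Big).$$

Take $h=\lceil\sqrt{\omega L_j}\,\rceil$. Since

$$L_j^{-1/2}=v_j/a_j\le\theta^j/t \tag{2.17}$$

and $\theta^j/t\le\omega\le\sqrt\omega$, we obtain (2.16).

Third, we count the stages with $\rho_j\ge t$. Let $G$ be any finite set of such indices, and put $M=\sum_{j\in G}M_j$ and $\Lambda=1+\log(1/t)$. We have

$$\sum_{s\ge0}\min\{1,\ Ct^{-3/2}\theta^{s/2}\}\le C\Lambda.$$

Sum (2.16) over $i<j$ for each fixed $j$, applying this bound with $s=i$ and with $s=j-i$. Since $\operatorname{tr}(M_j^2)\le1$, we get

$$\operatorname{tr}(M^2)\le C\Lambda|G|.$$

On the other hand, (2.11) gives $\operatorname{tr}M_j\ge1/(2K)-1/L_j$. By (2.17), which holds for every $j\in G$, we have $1/L_j\le\min\{1,\theta^{2j}/t^2\}$. Therefore

$$\frac{|G|}{2K}-C\Lambda\le\operatorname{tr}M\le\sqrt{n\operatorname{tr}(M^2)}\le\sqrt{Cn\Lambda|G|}.$$

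It follows that $|G|\le Cn\Lambda$. Since $\rho_j\le C$,

$$\sum_j\rho_j\le C\int_0^1\#\{j\mid\rho_j\ge t\}\,dt\le Cn\int_0^1\big(1+\log(1/t)\big)\,dt,$$

which proves (2.14).

Consequently $\sup_jD_j\le\exp(Cn)D_0$, which gives the first half of (2.12). By (2.5) and (2.9), $\sum_kV_k\le\exp(Cn)D'^2$. As $V_k$ is nonincreasing, the second half follows.

Finally, $\{x^k\}$ is bounded and $r^k\to0$, so it has a cluster point $x^*\in\bar X$. By (2.5), $|x^l-x^*|\le|x^m-x^*|+\sum_{k\ge m}\sigma_k$ for all $l\ge m$. Hence the whole sequence converges to $x^*$. $\square$

**Theorem 4** (convergence of the extrapolated inexact PPA). *Let $T$ be a maximal monotone operator on $\mathbb R^n$ with a zero, and let $q<q_\tau$. Then every sequence $\{x^k\}$ generated by the extrapolated inexact PPA converges to a zero of $T$. Moreover,*

$$\sum_k|y^k-J(x^k)|\le\exp(Cn)\,D,\qquad|x^k-J(x^k)|\le\frac{\exp(Cn)\,D}{\sqrt{k+1}},$$

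*where $C$ depends only on $q$ and $\tau$.*

**Proof.** Combine Lemma 1 and Theorem 3. Since $|x^0-J(x^0)|\le\operatorname{dist}(x^0,\bar X)$, we have $\sigma_0\le\tau qD$. $\square$

## 3. Rate of Convergence for the Extrapolated Inexact PPA.

In this section, $H$ is any Hilbert space, and no constant depends on its dimension.

**Proposition 5** (linear convergence). *Let $S$ be averaged and have a fixed point, and let (2.3) satisfy (2.6). Suppose $\operatorname{dist}(x^k,\bar X)\le\beta|r^k|$ for all large $k$. Then $\{x^k\}$ converges strongly to some $x^*\in\bar X$, and*

$$\limsup_{k\to\infty}|x^k-x^*|^{1/k}\le\exp\Big(-\frac1{C(1+\beta)^2}\Big). \tag{3.1}$$

*This applies to the extrapolated inexact PPA, with $\beta=(1+\alpha/c)/\tau$, whenever $q<q_\tau$ and (1.2) holds.*

**Proof.** We may assume $V_k>0$ for all $k$. By (2.10), $L_j\le C(1+\beta)^2$ for all large $j$. So the index $k$ lies in a stage $j\ge k/(C(1+\beta)^2)-O(1)$. By (2.9), $|x^{k+1}-x^k|\le Cv_j=C\theta^j\sqrt{V_0}$. Summing these steps proves convergence and (3.1). The limit lies in $\bar X$ because $r^k\to0$.

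For the last assertion, note that $(x^k-J(x^k))/c$ belongs to $T(J(x^k))$ and tends to zero by Lemmas 1 and 2. Hence (1.2) gives $\operatorname{dist}(x^k,\bar X)\le(1+\alpha/c)|x^k-J(x^k)|$ for large $k$. $\square$

The exact PPA has the rate $\alpha/(\alpha^2+c^2)^{1/2}$ [12, 16], which rotations attain. Thus, for $\alpha\ge c$, the bound (3.1) gives the same order $(\alpha/c)^2$ of outer iterations per digit, although $q$ does not depend on $\alpha$.

Without a growth condition, a dimension-free rate is obtained from Halpern's anchoring device.

**Anchored Extrapolated Inexact PPA.** Keep Steps 1 and 3, and replace Step 2 by

$$x^{k+1}=\frac1{k+2}\,x^0+\frac{k+1}{k+2}\big(x^k+\tau(y^k-x^k)\big).$$

**Proposition 6** (rate of the anchored algorithm). *Let $T$ be maximal monotone with a zero, and let $q<q_\tau$. Then the anchored iterates converge strongly to the zero of $T$ nearest to $x^0$, and $|x^k-J(x^k)|\le CD/k$ for $k\ge1$, with $C=C(q,\tau)$.*

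**Proof.** Translate so that $x^0=0$. Define $r^k$, $d_k$ and $e^k=\tau(y^k-J(x^k))$ as before, and put $s_k=|e^k|$ and $p_k=(k+1)(k+2)$. Inequality (2.8) still holds, since it uses only Steps 1 and 3. The new Step 2 can be written in the two forms

$$\begin{aligned}(k+1)(x^{k+1}-x^k)&=-x^{k+1}-(k+1)(r^k-e^k),\\(k+2)(x^{k+1}-x^k)&=-x^k-(k+1)(r^k-e^k).\end{aligned}$$

Multiply the inequality $2\langle r^{k+1}-r^k,x^{k+1}-x^k\rangle\ge(1+\gamma)d_k^2$ by $p_k$. Use the first form in the product with $r^{k+1}$ and the second in the product with $r^k$. For the usual Halpern potential $E_k=k(k+1)|r^k|^2+2(k+1)\langle r^k,x^k\rangle$ (cf. [4]), this gives

$$E_{k+1}-E_k\le p_k(-\gamma d_k^2+2d_ks_k)+2(k+1)|r^k|s_k.$$

Put $W_k=|r^k|^2+s_k^2/q$ and $F_k=E_k+k(k+1)s_k^2/q+4D^2$. By (2.7),

$$F_{k+1}-F_k\le-\mu p_ks_k^2+2(k+1)s_k\big(s_k/q+|r^k|\big)\le-\tfrac12\mu p_ks_k^2+CW_k. \tag{3.2}$$

Monotonicity of $R$ gives $\langle r^k,x^k\rangle\ge-D|r^k|$. Hence $F_k\ge\frac12k(k+1)W_k$, and so $F_{k+1}\le(1+C/k^2)F_k$, for $k\ge1$. Since $F_1\le CD^2$, it follows that $F_k\le CD^2$ and $W_k\le CD^2/k^2$. Summing (3.2) also gives $\sum p_ks_k^2\le CD^2$.

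Let $\{\hat x^k\}$ be the anchored sequence from $x^0$ with exact evaluations of $J$. By Wittmann's theorem [20], it converges strongly to the point of $\bar X$ nearest to $x^0$. Nonexpansiveness of $S$ gives

$$(k+1)|x^k-\hat x^k|\le\sum_{l<k}(l+1)s_l\le CD\sqrt k.$$

So $\{x^k\}$ has the same limit. $\square$

Among dimension-free bounds, the order $1/k$ is optimal even with exact resolvents [13]. The inexact Halpern scheme of [4] uses decreasing tolerances, which cost a logarithmic factor in the inner work. Proposition 6 has no such factor.

## 4. Sharpness of the Results.

The example after (1.3) shows that the extrapolation cannot be omitted from Theorem 4. We now show that the threshold cannot be raised, and that the exponential dependence on the dimension is real.

**Proposition 7** (sharpness). *(i) For each $\tau\in(0,2)$ and $q\ge q_\tau$, the extrapolated inexact PPA can cycle on a problem in $\mathbb R$ that satisfies (1.2).*

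*(ii) Let $\tau=c=1$, $q\in(0,1)$ and $m=\lceil64/q^2\rceil$. For every integer $b\ge1$, there are an invertible skew linear operator on $\mathbb R^{2mb}$ and a run with $w^0=x^0\ne0$ such that $\sup_k|x^k|\ge2^{b-1}|x^0|$. On $\ell^2$, there is a bounded skew linear operator with an unbounded run.*

**Proof.** (i) Let $T$ be the normal cone operator of $\{0\}$, so that $J=0$. Take

$$x^k=(-1)^k,\qquad y^k=(1-2/\tau)x^k,\qquad w^k=(1+2/\tau)x^k.$$

Steps 2 and 3 hold, and $|y^k|=q_\tau|w^k|$.

(ii) Use complex coordinates, grouped in blocks of $m$. Let $T$ multiply each coordinate by $i\omega$, where the frequency $\omega\in(0,1]$ depends on the coordinate. Then $J$ multiplies that coordinate by $z=1/(1+i\omega)$, and $|1-z|^2=1-|z|^2$.

Suppose a coordinate has modulus at least $a$ at time $k_0$ and is updated exactly from then on. At time $k=k_0+t$ with $t\ge1$, its component in $2x^k-x^{k-1}-J(x^k)$ has modulus at least $a\pi_t(\omega)$, where

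$$\pi_t(\omega)=(1-|z|^2)|z|^{t-1}.$$

We have $\sum_t\pi_t(\omega)>1$, while $\pi_t(\omega)\to0$ as $\omega\to0$ for fixed $t$. So we can successively choose frequencies $\omega_1,\dots,\omega_m$, as small as we wish, and disjoint finite intervals of times, such that $\pi_t(\omega_\nu)$ sums to at least $1/2$ on the $\nu$-th interval. For some $t^*$, the numbers $\phi_t=(\sum_\nu\pi_t(\omega_\nu)^2)^{1/2}$ then satisfy

$$\sum_{t=1}^{t^*}\phi_t\ge m/2.$$

Suppose a block has these frequencies, and all its coordinates have modulus at least $a$ at time $k_0$. Choose the frequencies of the next block in the same way, and so small that $|z|^{t^*}\ge1/2$ for each of them. Make step $k_0$ exact. At step $k_0+t$, for $1\le t\le t^*$, criterion (2.1) allows an error of norm $qa\phi_t$. Divide this error equally among the coordinates of the next block, in phase with their exact updates. At time $k_0+t^*+1$, each of those coordinates has modulus at least

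$$\frac12\cdot\frac{qa}{\sqrt m}\cdot\frac m2\ge2a.$$

Start with $x^0$ equal to $1$ on the first block and $0$ elsewhere. Repeating the construction through $b$ blocks, or through infinitely many, proves both assertions. $\square$

## 5. Applications in Splitting Methods.

A splitting method has several subproblems per iteration, each with its own inner loop. In this section, we show that it suffices to extrapolate each output separately.

For $i=1,\dots,p$, let $N_i=\alpha_iI+F_i$ be nonexpansive on $H$, with $|\alpha_i|\le1$. Here $F_i$ is the part computed by an inner loop. Let $\lambda\in(0,1]$, and suppose that

$$S=(1-\lambda)I+\lambda N_p\cdots N_1$$

is averaged with constant $\gamma$. If $\lambda<1$, this holds automatically with $\gamma=(1-\lambda)/\lambda$. Douglas–Rachford splitting for $0\in T_1(x)+T_2(x)$ is the case $p=2$, $\lambda=1/2$, $\gamma=1$, $\alpha_i=-1$ and $F_i=2(I+cT_i)^{-1}$. Forward–backward splitting, with a cocoercive forward operator and the usual step sizes, is covered with $\lambda=1$.

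**Extrapolated Inexact Splitting.** Choose $x^0$ and $y_i^{-1},y_i^{-2}$ arbitrarily. For $k=0,1,2,\dots$, put $z_0^k=x^k$ and proceed as follows.

*Step 1.* For $i=1,\dots,p$, find $y_i^k$ with

$$|y_i^k-F_i(z_{i-1}^k)|\le q\,|2y_i^{k-1}-y_i^{k-2}-F_i(z_{i-1}^k)|, \tag{5.1}$$

and set $z_i^k=\alpha_iz_{i-1}^k+y_i^k$.

*Step 2.* Set $x^{k+1}=(1-\lambda)x^k+\lambda z_p^k$.

The maps $F_i$ need not be differentiable, so it is not evident that extrapolation predicts their values well. The reason is that a nonexpansive map is nearly affine on any segment whose length it nearly preserves. This fact is familiar from nonlinear ergodic theory [2].

**Theorem 8** (convergence of extrapolated inexact splitting). *Suppose $S$ has a fixed point and*

$$q<\frac1{1+2p(7+3/\gamma)}. \tag{5.2}$$

*Then the tail condition holds, with $B$ depending only on $q,p,\gamma,\lambda$. If $H=\mathbb R^n$, then $\{x^k\}$ converges to a fixed point $x^*$ of $S$, and $z_i^k\to N_i\cdots N_1x^*$ for each $i$. In any Hilbert space, the convergence is linear under the error bound of Proposition 5.*

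For Douglas–Rachford splitting, (5.2) reads $q<1/41$. We do not claim that this constant is sharp.

**Proof.** Put $P_0=I$, $P_i=N_i\cdots N_1$, and

$$\varepsilon_k=\sum_{i=1}^p|y_i^k-F_i(z_{i-1}^k)|,\qquad\sigma_k=\varepsilon_k+\varepsilon_{k+1}.$$

Nonexpansiveness gives $|z_i^k-P_ix^k|\le\varepsilon_k$. So (2.3) holds with $|e^k|\le\lambda\varepsilon_k$.

Fix $m\ge0$ and $l\ge m+2$. Define

$$E=\Big(\sum_{k=m}^l\varepsilon_k^2\Big)^{1/2},\qquad\Theta=\Big(\sum_{k=m}^{l-1}d_k^2\Big)^{1/2},\qquad b=|r^m|+\sigma_m.$$

For a sequence $u=\{u^k\}$ in $H$, write

$$[u]=\Big(\sum_{k=m+1}^{l-1}|u^{k+1}-2u^k+u^{k-1}|^2\Big)^{1/2}.$$

In this proof, $C$ depends only on $q,p,\gamma,\lambda$. We will show that $E\le Cb$.

Summing (2.4) gives $\gamma\Theta^2\le b^2+2\Theta E$, so $\Theta\le2E/\gamma+Cb$. Since $x^{k+1}-x^k=e^k-r^k$, it follows that

$$[x]\le2E+\Theta\le2(1+1/\gamma)E+Cb. \tag{5.3}$$

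Next, put $g^k=r^{k-1}+r^k$ and

$$\delta_k=|x^{k+1}-x^{k-1}|^2-|Sx^{k+1}-Sx^{k-1}|^2.$$

We have $x^{k+1}-x^{k-1}=e^{k-1}+e^k-g^k$ and $r^{k+1}-r^{k-1}=g^{k+1}-g^k$. Expanding the squares gives

$$\delta_k=|g^k|^2-|g^{k+1}|^2+2\langle r^{k+1}-r^{k-1},e^{k-1}+e^k\rangle.$$

By (2.4), $|g^{m+1}|\le Cb$. Therefore

$$\frac1\lambda\sum_{k=m+1}^{l-1}\delta_k\le Cb^2+8\Theta E\le\Big(\frac{4E}{\sqrt\gamma}+Cb\Big)^2. \tag{5.4}$$

Convexity of the squared norm, and nonexpansiveness of $N_{i+1},\dots,N_p$, imply

$$|x^{k+1}-x^{k-1}|^2-|P_ix^{k+1}-P_ix^{k-1}|^2\le\delta_k/\lambda.$$

Apply the parallelogram law

$$|u^{k+1}-2u^k+u^{k-1}|^2=2|u^{k+1}-u^k|^2+2|u^k-u^{k-1}|^2-|u^{k+1}-u^{k-1}|^2$$

to $u^k=P_ix^k$ and to $u^k=x^k$, and subtract. Since $P_i$ is nonexpansive, we find that $[P_ix]^2\le[x]^2+\lambda^{-1}\sum\delta_k$. By (5.3), (5.4) and the inequality $16/\gamma\le4(1+1/\gamma)^2$,

$$[P_ix]\le3(1+1/\gamma)E+Cb.$$

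Hence $[z_i]\le[P_ix]+4E\le(7+3/\gamma)E+Cb$ for $0\le i\le p$, and

$$[y_i]\le[z_i]+[z_{i-1}]\le2(7+3/\gamma)E+Cb.$$

Finally, (5.1) and the triangle inequality give

$$|y_i^{k+1}-F_i(z_{i-1}^{k+1})|\le\frac q{1-q}\,|y_i^{k+1}-2y_i^k+y_i^{k-1}|.$$

Thus

$$E\le b+\frac q{1-q}\sum_{i=1}^p[y_i]\le\frac q{1-q}\,2p(7+3/\gamma)\,E+Cb.$$

By (5.2), the coefficient of $E$ on the right is less than one. So $E\le Cb$, and letting $l\to\infty$ proves (2.6). The remaining assertions follow from Theorem 3, Proposition 5 and $\varepsilon_k\to0$. $\square$

As an example, consider minimizing $f(u)+g(v)$ subject to $A_1u+A_2v=b$ in finite dimensions, where $f$ and $g$ are closed, proper and convex. ADMM, with scaled multiplier $\zeta$, is

$$\begin{aligned}u^k&\approx\bar u^k\in\operatorname{argmin}_u\{f(u)+\tfrac c2|A_1u+A_2v^{k-1}-b+\zeta^k|^2\},\\v^k&\approx\bar v^k\in\operatorname{argmin}_v\{g(v)+\tfrac c2|A_1u^k+A_2v-b+\zeta^k|^2\},\\\zeta^{k+1}&=\zeta^k+A_1u^k+A_2v^k-b.\end{aligned}$$

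**Corollary 9** (convergence of inexact ADMM). *Suppose a Karush–Kuhn–Tucker point exists, and both subproblems have minimizers for every value of the multiplier. Suppose that for some $q<1/41$ and all $k$,*

$$\begin{aligned}|A_1(u^k-\bar u^k)|&\le q\,|A_1(2u^{k-1}-u^{k-2}-\bar u^k)|,\\|A_2(v^k-\bar v^k)|&\le q\,|A_2(2v^{k-1}-v^{k-2}-\bar v^k)|.\end{aligned}$$

*Then $(A_1u^k,A_2v^k,\zeta^k)\to(A_1u^*,A_2v^*,\zeta^*)$ for some Karush–Kuhn–Tucker point $(u^*,v^*,c\zeta^*)$.*

**Proof.** We use the standard identification with Douglas–Rachford splitting [5]. Let $v(z)$ minimize $g(v)+\frac c2|A_2v+z|^2$, and let $u(z)$ minimize $f(u)+\frac c2|A_1u-b+z|^2$. Put

$$F_1(z)=2A_2v(z),\qquad F_2(z)=2(A_1u(z)-b),\qquad\alpha_1=\alpha_2=1.$$

By monotonicity of $\partial f$ and $\partial g$, the maps $I+F_i$ are well defined and nonexpansive. The sequence $x^k=\zeta^k+A_1u^k-b$ is a run of extrapolated inexact splitting with $\lambda=1/2$, $y_1^k=2A_2v^k$ and $y_2^k=2(A_1u^{k+1}-b)$. The optimality conditions of the subproblems show that the fixed points of $S$ are the points $\zeta^*-A_2v^*$ arising from Karush–Kuhn–Tucker points. Now apply Theorem 8. $\square$

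## 6. Application in Extended Linear-Quadratic Problems.

In this section, we remove the hemiquadratic restriction from [21, Section 5] while keeping its inner algorithm. Let $U$ and $V$ be nonempty polyhedral sets, and suppose that

$$\mathcal L(u,v)=a\cdot u+\tfrac12u\cdot Pu+b\cdot v-\tfrac12v\cdot Qv-v\cdot Au$$

has a saddle point on $U\times V$. Here $A\neq0$, and the symmetric positive semidefinite matrices $P$ and $Q$ may *both* be singular. The associated maximal monotone operator is polyhedral, so it satisfies (1.2) by Robinson's theorem [15].

For $x^k=(u^k,v^k)$, the point $\bar z=J(x^k)$ is the saddle point of

$$\tilde{\mathcal L}(u,v)=\mathcal L(u,v)+\tfrac1{2c}|u-u^k|^2-\tfrac1{2c}|v-v^k|^2.$$

Let $\operatorname{gap}(z)$ be the duality gap of this subproblem at $z\in U\times V$. It is the sum of the primal and dual residues, and it is at least $|z-\bar z|^2/(2c)$. Put $\kappa=c|A|$ and

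$$\Phi(u,v)=\big(\operatorname{argmin}_U\tilde{\mathcal L}(\cdot,v),\ \operatorname{argmax}_V\tilde{\mathcal L}(u,\cdot)\big).$$

The map $\Phi$ is $\kappa$-Lipschitz and fixes $\bar z$. If $(u',v')=\Phi(u,v)$, strong convexity gives, for every $\tilde u\in U$,

$$\tilde{\mathcal L}(\tilde u,v')-\tilde{\mathcal L}(u',v')\ge\frac{|\tilde u-u'|^2}{2c}-|A|\,|v'-v|\,|\tilde u-u'|\ge-\frac{\kappa^2}{2c}|v'-v|^2.$$

Adding the symmetric estimate, we obtain for every $w$, feasible or not,

$$\operatorname{gap}(\Phi(w))\le\frac{\kappa^2}{2c}|\Phi(w)-w|^2\le\frac{\kappa^2(1+\kappa)^2}{2c}|w-\bar z|^2.$$

A step of primal-dual steepest descent with exact line searches multiplies the primal residue by at most $\tilde\eta=\max\{\frac12,1-1/(4\kappa^2)\}$; see [22] and [21, (5.7)]. By symmetry, the same holds for the dual residue. So $m$ such steps, started at $\Phi(w^k)$, achieve (2.1) with

$$q=\kappa(1+\kappa)\,\tilde\eta^{\,m/2}.$$

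Choose $m$, depending only on $\kappa$, so that $q<1/3$. By Proposition 5, the algorithm with $\tau=1$ and exactly $m$ inner steps converges linearly to a saddle point of $\mathcal L$.

## 7. Sharp Threshold for the Method of Multipliers.

In this section, we return to Zhu's criterion on objective values. Consider minimizing a closed proper convex function $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ subject to $Ax=b$. Let

$$g(y)=\inf_x\{f(x)+\langle y,Ax-b\rangle\}$$

be the dual function. We assume that a Lagrange multiplier exists, that is, the optimal value $f^*$ is finite and is attained by $g$. Put

$$\mathcal L_c(x,y)=f(x)+\langle y,Ax-b\rangle+\tfrac c2|Ax-b|^2,\qquad g_c(y)=\inf_x\mathcal L_c(x,y).$$

It is well known that $g_c(y)=\max_z\{g(z)-|z-y|^2/(2c)\}$ (cf. [17]). Hence $g_c$ is finite and concave, has a $1/c$-Lipschitz gradient, and has the same maximum and maximizers as $g$.

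**Method of Multipliers with Fixed Residue Reduction.** Choose $\tau\in(0,2)$, $\eta\in(0,1)$, $x^0\in\operatorname{dom}f$ and $y^0$. For $k=0,1,2,\dots$, find $x^{k+1}$ with

$$\mathcal L_c(x^{k+1},y^k)-g_c(y^k)\le\eta\,\big(\mathcal L_c(x^k,y^k)-g_c(y^k)\big), \tag{7.1}$$

and set $y^{k+1}=y^k+\tau c(Ax^{k+1}-b)$.

No explicit extrapolation appears here. Keeping $x^k$ would repeat the previous multiplier step, so the ordinary warm start already extrapolates in the dual space.

**Theorem 10** (threshold for the method of multipliers). *Suppose a Lagrange multiplier exists and $\eta<q_\tau^2$, which for $\tau=1$ means $\eta<1/9$. Then $\{y^k\}$ converges to a Lagrange multiplier, and*

$$Ax^k\to b,\qquad f(x^k)\to f^*,\qquad f^*-g_c(y^k)=o(1/k).$$

*If $\partial(-g)$ satisfies (1.2), then $\{y^k\}$ converges R-linearly. For $\eta\ge q_\tau^2$, the method can cycle.*

**Proof.** Put $q=\sqrt\eta$, $\gamma=2/\tau-1$, and

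$$\psi_k(y)=\mathcal L_c(x^{k+1},y)-g_c(y),\qquad s_k=\sqrt{2\psi_k(y^k)/c},\qquad t_k=\tau|Ax^{k+1}-b|.$$

The function $\psi_k$ is nonnegative and has a $1/c$-Lipschitz gradient. Therefore

$$|Ax^{k+1}-b-\nabla g_c(y^k)|=|\nabla\psi_k(y^k)|\le s_k. \tag{7.2}$$

Since $|y^{k+1}-y^k|=ct_k$, it follows that $\psi_k(y^{k+1})\le\frac c2(s_k+t_k)^2$. So (7.1) gives $s_{k+1}\le q(s_k+t_k)$. By (7.2) and the smoothness of $g_c$,

$$g_c(y^{k+1})-g_c(y^k)\ge\tfrac c2(\gamma t_k^2-2s_kt_k).$$

Thus (2.7) shows that $W_k=\frac2c(f^*-g_c(y^k))+s_k^2/q$ satisfies

$$W_{k+1}\le W_k-\mu(s_k^2+t_k^2). \tag{7.3}$$

In particular, $\sum(s_k^2+t_k^2)<\infty$.

For any Lagrange multiplier $\bar y$,

$$f^*\le\mathcal L_c(x^{k+1},\bar y)=g_c(y^k)+\tfrac c2s_k^2+\langle\bar y-y^k,Ax^{k+1}-b\rangle.$$

Consequently,

$$|y^{k+1}-\bar y|^2\le|y^k-\bar y|^2-2\tau c\big(f^*-g_c(y^k)\big)+c^2(\tau s_k^2+t_k^2). \tag{7.4}$$

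So $\{y^k\}$ is bounded and $\sum W_k<\infty$. Since $W_k$ is nonincreasing, $W_k=o(1/k)$. Any cluster point of $\{y^k\}$ therefore maximizes $g_c$, and using it as $\bar y$ in (7.4) proves that the whole sequence converges. Also $t_k\to0$ and $\mathcal L_c(x^{k+1},y^k)=g_c(y^k)+\frac c2s_k^2\to f^*$. These give $Ax^k\to b$ and $f(x^k)\to f^*$.

Now suppose (1.2) holds for $\partial(-g)$. Since $\nabla g_c(y^k)\to0$, the distance from $y^k$ to the set of multipliers is at most $(c+\alpha)|\nabla g_c(y^k)|$ for large $k$. By concavity and (7.2),

$$f^*-g_c(y^k)\le(c+\alpha)(s_k+t_k/\tau)^2.$$

So $W_k$ is at most a constant multiple of $s_k^2+t_k^2$. By (7.3), $W_k$ decreases geometrically, and $|y^{k+1}-y^k|\le c(W_k/\mu)^{1/2}$ gives R-linear convergence.

For sharpness, take $f=0$ on $\mathbb R$, $A=c=1$ and $b=0$. The residue at $(x,y)$ is then $(x+y)^2/2$. The sequences $y^k=(-1)^k$ and $x^k=2y^k/\tau$ obey the multiplier update and satisfy (7.1) with $\eta=q_\tau^2$. $\square$

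In particular, the standard method of multipliers converges whenever each warm-started inner loop gains one decimal digit in its residue, whatever the inner algorithm and the value of $c$.
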